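# Approximate Global Max-Min Fair Routing with a Capacity Margin: Almost-Linear Time per Source, and Polylogarithmic Rounds over Given Tunnels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted max-min fair bandwidth allocation when each commodity may split its flow among paths. Allalouf and Shavitt gave an $O(\varepsilon^{-2}Km^2\log m)$ approximation scheme for $K$ commodities and $m$ links, whose guarantee is only local. We compute a flow that is max-min fair against all routings, up to a tolerance $1+\delta$, for capacities between $1-\varepsilon$ and $1$ times the true ones. With $\sigma$ sources and polynomially bounded data and accuracies, our deterministic algorithm uses $\sigma m^{1+o(1)}(\varepsilon\delta)^{-2}$ arithmetic operations. When the allowed paths are listed in the input, a distributed version runs in $(\varepsilon\delta)^{-3}$ times polylogarithmically many rounds. Without the capacity margin, even with two sources and $\delta=1/4$, the problem is as hard as solving polynomially bounded linear programs to inverse polynomial accuracy. With many sources and no margin, it requires $\Omega(m/\log m)$ distributed rounds.

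## I. INTRODUCTION

A network operator who can split traffic must choose routes and rates together. Every choice of routes has its own max-min fair rates. The best of these in the lexicographic order form the *global* max-min fair vector.

Allalouf and Shavitt [1] compute the global vector by a sequence of linear programs (LPs). To avoid an LP solver and to distribute the work, they give up global optimality. Their Theorem 3 states a $(1-\varepsilon)^{-3}$-approximation to *some* weighted max-min fair flow in time $O(\varepsilon^{-2}Km^2\log m)$. That flow depends on the routes the algorithm selects, and other routings may be much fairer.

Later work shows the same division. Exact methods solve up to $K$ LPs [2], [3]. Geometric binning of the rates reduces their number [4], even to one [5], and Hartman et al. [6] obtain approximate lexicographic optimality from one optimization per commodity. All of these leave the flow problem to a solver.

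The LP-free methods have weaker guarantees. The dynamics of Danna et al. [7] converge to a local notion, upward max-min fairness. GATE [8] applies an iterative decomposition to $\alpha$-fair utilities with growing $\alpha$. Polylogarithmic round bounds are known for $\alpha$-fair rates on single fixed paths [9], [10]. Their error is relative to an objective that, for large $\alpha$, is dominated by the poorest commodities.

This paper obtains a global guarantee without an LP solver. Our flow is feasible for some capacities $c'$ with $(1-\varepsilon)c\le c'\le c$. Under these same capacities, no rerouting of any set of commodities can raise one weighted rate by more than a factor $1+\delta$ without lowering a weighted rate that is at most $1+\delta$ times as large. The flow is also an approximate lexicographic optimum for $c'$ in the sense of [6]. Table I lists the bounds.

| Algorithm | Paths | Guarantee | Cost |
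|---|---|---|---|
| [1], Theorem 3 | all | local | $O(\varepsilon^{-2}Km^2\log m)$ |
| [2]–[5] | all or listed | global (binned in [4], [5]), no margin | LP solver |
| Theorem 2(a) | all | global, tolerance $\delta$, margin $\varepsilon$ | $\tilde O(m^2(\varepsilon\delta)^{-2})$ |
| Theorem 2(b) | all | same | $\sigma m^{1+o(1)}(\varepsilon\delta)^{-2}$ |
| Theorem 3 | listed | same | $\tilde O((\varepsilon\delta)^{-3})$ rounds |

TABLE I. Bounds when the data, $1/\varepsilon$ and $1/\delta$ are polynomial in $m$. Sequential costs count arithmetic operations.

To our knowledge, these are the first almost-linear (per source) and polylogarithmic-round bounds for a global guarantee on the whole rate vector. For fixed accuracy, Theorem 2(b) improves the time bound of [1] by a factor $(K/\sigma)m^{1-o(1)}$. It is then no larger than the bound $Km^{1+o(1)}/\varepsilon$ of [11] for maximum concurrent flow, which determines only the smallest rate.

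There are two costs. First, with $\delta=\varepsilon$ our bounds grow as $\varepsilon^{-4}$, so the improvement over [1] is assured only for $\varepsilon\ge m^{-1/2+o(1)}$. Second, we do not claim coordinate-wise closeness to the global vector of the unperturbed network. Theorem 4 shows that obtaining such closeness, or removing the margin, is as hard as solving general LPs to inverse polynomial accuracy.

**Related work on the techniques.** Our objective is the geometrically weighted binning of Namyar et al. [5]. It must be minimized to a relative error exponentially small in $1/\delta$, far beyond the reach of the usual flow schemes [11]–[15]. Our main step is an iteration whose error decays geometrically because it is measured against capacities that move within the margin.

This iteration combines ideas from the exponential method of multipliers [16] and from primal-dual conditional gradient methods [17], [18]. Unlike [17], it makes the penalty *weaker* over time. Our routing steps use exponential link costs [19], variable-size increments [12], grouping by source [13], one minimum-cost flow per block [14], cost scaling [20], and parallel multiplicative increments [21].

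Section II gives the definitions and the objective. Section III presents the iteration, and Section IV its centralized and distributed implementations. Section V proves the lower bounds.

## II. DEFINITIONS, MODEL, AND TOOLS

### A. Max-Min Fairness

The network is a directed graph with $m\ge2$ links and no isolated nodes. Link $a$ has capacity $c_a$. Commodity $i\in\{1,\dots,K\}$ has terminals $s_i\ne t_i$ and weight $d_i$. The terminal pairs are distinct, and there are $\sigma\le m$ different sources. Capacities and weights are integers in $[1,U]$.

Each commodity has a nonempty set of allowed simple paths. Under *free routing*, all simple paths are allowed. Under *tunnel routing*, the allowed paths, called tunnels, are listed in the input, and $\Pi$ is their total number. We set $\Pi=1$ under free routing.

A flow $f$ assigns nonnegative amounts to allowed paths, and $f(a)$ is its total on link $a$. It is *$c'$-feasible* if $f(a)\le c'_a$ for all $a$. The *share* $r_i(f)$ is the rate of commodity $i$ divided by $d_i$, and $r_{(k)}(f)$ is the $k$-th smallest share.

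**Definition 1.** *A flow $f$ is $\delta$-fair for $c'$ if it is $c'$-feasible and every $c'$-feasible flow $g$ satisfies the following.*

- (F1) *If $r_i(g)>(1+\delta)r_i(f)$, then $r_j(g)<r_j(f)$ for some $j$ with $r_j(f)\le(1+\delta)r_i(f)$.*
- (F2) *If $r_{(k)}(g)>(1+\delta)r_{(k)}(f)$, then $r_{(j)}(g)<r_{(j)}(f)$ for some $j<k$.*

For $\delta=0$, either condition characterizes the global max-min fair vector [2]. Condition (F2) is the approximation notion of [6].

**Definition 2.** *A flow is $(\delta,\varepsilon)$-fair if it is $\delta$-fair for some $c'$ with $(1-\varepsilon)c\le c'\le c$.*

The flow and its competitors obey the same capacities $c'$. Taking $k=1$ in (F2) shows that the smallest share is at least $(1-\varepsilon)/(1+\delta)$ times the maximum concurrent flow value of the original network.

Decreasing $\varepsilon$ or $\delta$ strengthens the definition, so we assume that both are powers of two and at most $1/2$. Let $L=\log(mKU\Pi/(\varepsilon\delta))$. The notation $\tilde O$ hides powers of $L$.

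### B. A Convex Objective and Its Dual

Let $\lambda_1$ be the largest power of two not exceeding $1/(8KU)$. The *breakpoints* $0=\lambda_0<\lambda_1<\dots<\lambda_R$ are $0$ and the numbers $\lambda_12^j(1+k\delta/8)$, for integers $j\ge0$ and $0\le k<8/\delta$, up to the least power of two $\lambda_R\ge2mU$. Thus $R=O(L/\delta)$. Every share of a $c$-feasible flow is at most $mU\le\lambda_R/2$.

Put $\eta=\delta^2\lambda_1/16$, and let $M$ be the least power of two with $M\ge K\lambda_R/(2\eta)$. Let $h$ be the continuous function on $[0,\lambda_R]$ with $h(\lambda_R)=0$ and slope $-M^{R-j}$ on $[\lambda_{j-1},\lambda_j]$. It is convex, decreasing and nonnegative, and

$$Kh(\lambda_j)\le K\lambda_RM^{R-j-1}\le2\eta M^{R-j}.\tag{1}$$

The *cost* of a flow is $w(f)=\sum_ih(r_i(f))$.

**Lemma 1.** *Let $c/2\le c'\le c$. If $f$ is $c'$-feasible and $w(f)\le w(g)+\eta$ for every $c'$-feasible $g$, then $f$ is $\delta$-fair for $c'$.*

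*Proof:* We first show that every share of $f$ is at least $\lambda_1$. Let $\lambda_j=2\lambda_1$. Sending $1/(2K)$ units of each commodity on one path is $c'$-feasible and gives shares at least $4\lambda_1$. By (1), this flow costs at most $2\eta M^{R-j}$. A share below $\lambda_1$ would alone cost at least $\lambda_1M^{R-j}\ge16\eta M^{R-j}$, which is impossible.

Consecutive positive breakpoints have ratio at most $1+\delta/8$. So for each share $r$ of $f$ there is a breakpoint $\lambda_j\in[(1+\delta/4)r,(1+\delta/2)r]$, and

$$h(r)-h(r+\delta^2r/4)\ge(\delta^2r/4)M^{R-j}\ge4\eta M^{R-j}.\tag{2}$$

Suppose that $g$ violates (F1) at $i$. Put $r=r_i(f)$ and $g'=(1-\delta/4)f+(\delta/4)g$. In $g'$, commodity $i$ has share at least $r+\delta^2r/4$, and no commodity whose share was at most $(1+\delta)r$ has lost. Every other commodity retains at least $(1-\delta/4)(1+\delta)r\ge\lambda_j$. By (1) and (2), $w(g')\le w(f)-2\eta$, a contradiction.

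Suppose that $g$ violates (F2) at $k$, and put $r=r_{(k)}(f)$. In sorted order, the first $k-1$ terms of $w(g)$ are at most those of $w(f)$. The remaining terms total at most $2\eta M^{R-j}$ by (1). The $k$-th term of $w(f)$ is at least $4\eta M^{R-j}$ by (2). Again $w(g)\le w(f)-2\eta$. ∎

Let $\bar c_a$ be the power of two in $[c_a,2c_a)$, and call $y_a(f)=f(a)/\bar c_a$ the *load* of link $a$. A subscript $v$ restricts a flow, cost or set to the commodities of source $v$. Define

- $X^0$: the flows with all shares at most $\lambda_R$, regardless of capacities;
- $X^1$: the flows in $X^0$ with $y(f_v)\le2$ for every source $v$.

Loads in $X^0$ are at most $W=KU\lambda_R\ge4$. Throughout, $X$ is one of these two convex sets. Both contain every $c$-feasible flow. For link prices $q\ge0$, the dual function is

$$D(q)=\min_{g\in X}\ \big[w(g)+q\cdot y(g)\big].$$

It is concave and nondecreasing. It is a sum of terms $D_v$ over sources, and when $X=X^0$ also a sum of terms $D_i$ over commodities.

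## III. G_WMMF: GLOBAL WEIGHTED MAX-MIN FAIR ALGORITHM

The algorithm (Fig. 1) keeps a flow $f$, a *reserved load* $x_a\ge y_a(f)$ and a price $\ell_a\ge0$ for each link, and a penalty weight $\mu$. A penalty holds $x_a$ near the target $b_a=(1-\varepsilon/2)c_a/\bar c_a$. We do not make $x$ converge to $b$. We make $f$ nearly optimal for whatever capacities $x$ describes.

The parameters are as follows.

- $T$ is the least power of two with $T\ge\ln(8m\,w(0)/\eta)$, and $\gamma=1/(4T)$.
- $\beta$ is the least multiple of $4$ with $\beta\ge(8/\varepsilon)\log_2(8m)$.
- $B$ is the least power of two with $B\ge2+2\log_{5/4}(128mW\beta/\gamma)$.
- $\tau$ is the largest power of two with $\tau\le\gamma/(\beta(B+2))^2$, and $N=T/\tau$.

Since $w(0)\le K\lambda_RM^R$, we have $T=O(L^2/\delta)$. Also $\beta=O(L/\varepsilon)$ and $B=O(L)$, so $N=\tilde O((\varepsilon\delta)^{-2})$.

The penalty is $\psi(\zeta)=(1+\zeta)^{\beta/2}+(1-\zeta)^{\beta/2}$. The exponent is even and $|1\pm\zeta|\le1+|\zeta|$, so

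$$\psi\ge\max\{2,(1+|\zeta|)^{\beta/2}\},\qquad|\psi'|\le\beta\psi,\qquad0\le\psi''\le\beta^2\psi.\tag{3}$$

We write $p^+=\max(p,0)$ and $p^-=p^+-p$, coordinate-wise. The norm $\|\cdot\|$ is the $\ell_1$ norm.

> **G_WMMF**
> 1. $f=0$, $\ x=b$, $\ \ell=0$, $\ \mu=w(0)$
> 2. **repeat** $N$ times
> 3. &emsp; $z_a=\mu\psi'(x_a-b_a)$ for all $a$, and $p=\ell+z$
> 4. &emsp; call the routing step, obtaining a flow $g$ and surcharges $u\ge0$
> 5. &emsp; $e_a=y_a(g)+2$ if $p_a<0$, and $e_a=y_a(g)$ otherwise
> 6. &emsp; $f\leftarrow(1-\tau)f+\tau g$, $\quad x\leftarrow(1-\tau)x+\tau e$
> 7. &emsp; $\ell\leftarrow(1-\tau)\ell+\tau(p^++u)$, $\quad\mu\leftarrow(1-\tau)\mu$
> 8. **return** $f$ and $c'_a=x_a\bar c_a$

Fig. 1. The outer iteration.

The analysis uses three quantities that the algorithm never computes:

$$\Gamma=w(f)+\ell\cdot x-D(\ell),\qquad\Psi(x)=\sum_a\psi(x_a-b_a),\qquad E=\Gamma+\mu\Psi(x).$$

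Call a state *regular* if $f\in X$, $y(f)\le x$, $\ell\ge0$ and $E\le8m\mu$. In a regular state $\Gamma\ge0$, so $\Psi(x)\le8m$. Since $(1+\varepsilon/4)^{\beta/2}\ge8m$, (3) gives $|x_a-b_a|\le\varepsilon/4$. Therefore

$$(1-\varepsilon)c_a\le x_a\bar c_a\le c_a,\qquad x\le1,\qquad\|z\|\le\beta E,\qquad2m\mu\le E.\tag{4}$$

**Definition 3.** *A routing step is valid if, in every regular state, it returns $g\in X$ and $u\ge0$ with $y(g)\le B$ and*

$$w(g)+p^+\cdot y(g)+2\|u\|\le D(p^++u)+\gamma E.\tag{5}$$

A routing step may thus overload links by a logarithmic factor.

**Lemma 2.** *Consider an iteration that starts in a regular state and uses a valid routing step, and mark the new values with primes. Then $E'/\mu'\le(1+3\tau\gamma)E/\mu$.*

*Proof:* Let $\nu=\tau(B+2)$. Then $|x'_a-x_a|\le\nu$ and $\beta^2\nu^2\le\tau\gamma\le1/4$. In particular $x'\le2$.

We have $\ell'=\ell+\tau(z+p^-+u)$, $\ \ell=p-z$, and $\tau(x'-e)=-(1-\tau)(x'-x)$. Expanding gives

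$$\ell'\cdot x'=(1-\tau)\big[\ell\cdot x-z\cdot(x'-x)\big]+\tau\big[p\cdot e+(p^-+u)\cdot x'\big].$$

By line 5, $p\cdot e\le p^+\cdot y(g)-2\|p^-\|$. So the last bracket is at most $p^+\cdot y(g)+2\|u\|$. Convexity of $w$, concavity of $D$, and (5) now give

$$\Gamma'\le(1-\tau)\big[\Gamma-z\cdot(x'-x)\big]+\tau\gamma E.$$

By (3), $\psi$ changes by a factor at most $\exp(\beta\nu)<2$ over an interval of length $\nu$. Taylor's theorem therefore gives

$$\mu\Psi(x')\le(1+\beta^2\nu^2)\mu\Psi(x)+z\cdot(x'-x).$$

Multiply this by $1-\tau$ and add it to the bound on $\Gamma'$. The terms in $z$ cancel, leaving

$$E'\le(1-\tau)(1+\tau\gamma)E+\tau\gamma E\le(1-\tau)(1+3\tau\gamma)E.\qquad∎$$

**Theorem 1.** *With a valid routing step, G_WMMF keeps $f$ feasible throughout and returns a $(\delta,\varepsilon)$-fair flow after $\tilde O((\varepsilon\delta)^{-2})$ iterations.*

*Proof:* Initially $\Gamma\le w(0)=\mu$ and $\Psi=2m$, so $E\le3m\mu$. The updates preserve $f\in X$, $y(f)\le x$ and $\ell\ge0$. By Lemma 2 and induction, every state has

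$$E/\mu\le3m\exp(3\tau\gamma N)=3m\exp(3/4)<8m.$$

So every state is regular, and (4) gives feasibility and the bounds on $c'$.

At the end, $\Gamma\le8m\mu\le8m\,w(0)\exp(-T)\le\eta$. Every $c'$-feasible $g$ lies in $X$ and has $y(g)\le x$, so $D(\ell)\le w(g)+\ell\cdot x$. Hence $w(f)\le w(g)+\Gamma\le w(g)+\eta$, and Lemma 1 applies. ∎

## IV. ROUTING STEP ALGORITHMS

Fix a regular state and put $\xi=\gamma\mu/16$. By (4), $m\xi\le\gamma E/32$.

Both routing steps build $g$ from zero by adding *pieces* $\theta\hat g$, where $\hat g$ is a flow and $\theta>0$ is its weight. At any moment the surcharge and the current price are

$$u_a=\xi\,(5/4)^{\lfloor y_a(g)/2\rfloor},\qquad q=p^++u.$$

They never decrease during the routing step. Since $E\le8m\mu$, the choice of $B$ ensures that

$$\|u\|\le W\beta E\quad\Longrightarrow\quad y(g)\le B.\tag{6}$$

**Lemma 3.** *Suppose that $g$ grows in steps that raise each load by at most $2$. Charge the added load at the surcharge in force when its step begins. Then the total charge is at least $6\|u\|-6m\xi$, where $u$ is the final surcharge.*

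*Proof:* A surcharge rises by a factor at most $5/4$ in one step. So the charge on link $a$ is at least

$$\tfrac45\int_0^{y_a(g)}\xi(5/4)^{\lfloor y/2\rfloor}\,dy\ge\tfrac45\cdot2\cdot4\,(u_a-\xi)\ge6(u_a-\xi).\qquad∎$$

We also need two comparisons with the price $\ell$. Both use $|p^+-\ell|\le|z|$. The local gaps $\Gamma_v=w_v(f_v)+\ell\cdot y(f_v)-D_v(\ell)$ are nonnegative and total at most $\Gamma$. Testing $D_v(q)$ with $f_v$ gives $D_v(q)-D_v(\ell)\le\Gamma_v+(|z|+u)\cdot y(f_v)$. As $y(f)\le1$,

$$\sum_v\big(D_v(q)-D_v(\ell)\big)^+\le2\beta E+\|u\|.\tag{7}$$

In the other direction, every $\hat g\in X_v$ satisfies

$$w_v(\hat g)+p^+\cdot y(\hat g)\ge D_v(\ell)-|z|\cdot y(\hat g).\tag{8}$$

When $X=X^0$, both inequalities also hold with commodities in place of sources.

### A. Centralized Algorithm

SEQ_ROUTE visits the sources in turn. Source $v$ chooses $\hat g\in X_v$ with

$$w_v(\hat g)+q\cdot y(\hat g)\le D_v(q)+\xi\tag{9}$$

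at the current price. It adds $\theta\hat g$ with a weight satisfying $\theta\,y(\hat g)\le2$. It repeats this until its weights total $1$.

**Lemma 4.** *SEQ_ROUTE is valid, and $\|u\|\le W\beta E$ throughout.*

*Proof:* Convexity gives $g\in X$. Multiply (9) by $\theta$ and sum over the pieces. By convexity of $w$, monotonicity of $D_v$, and Lemma 3, the final values satisfy

$$w(g)+p^+\cdot y(g)+6\|u\|\le D(q)+7m\xi.$$

This implies (5). By (8), the left side is at least $D(\ell)-W\beta E+6\|u\|$. By (7), the right side is at most $D(\ell)+3\beta E+\|u\|$. Thus $\|u\|\le W\beta E$, and (6) gives $y(g)\le B$.

The bound on $u$ also holds in any partial run, because such a run can be completed with exact minimizers and $u$ only grows. ∎

We store a flow as one link-flow vector per source, together with the rates. Any path decomposition of the output has the same shares and remains $c'$-feasible, so it is equally fair.

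We use the following result [22]. An integral minimum-cost circulation on $m$ arcs, with polynomially bounded integer costs and capacities, can be found deterministically in time $m^{1+o(1)}$.

**Theorem 2.** *Under free routing, a $(\delta,\varepsilon)$-fair flow can be computed deterministically in either of two ways:*

*(a) with $\tilde O(m^2(\varepsilon\delta)^{-2})$ arithmetic operations, using only shortest path trees;*

*(b) with $\tilde O(\sigma(\varepsilon\delta)^{-2})$ minimum-cost circulations on $O(mL)$ arcs with $O(L)$-bit integer data, plus $\tilde O(\sigma m(\varepsilon\delta)^{-2})$ arithmetic operations. If $U$, $1/\varepsilon$ and $1/\delta$ are polynomial in $m$, the total is $\sigma m^{1+o(1)}(\varepsilon\delta)^{-2}$.*

*Proof:* By Theorem 1 and Lemma 4, it suffices to implement (9). Let $\mathrm{dist}$ denote distance from $v$ under the lengths $q_a/\bar c_a$.

(a) Take $X=X^0$. An exact minimizer routes each commodity on the shortest path tree, at a share $\lambda$ that minimizes $h(\lambda)+\lambda d_i\,\mathrm{dist}(t_i)$. Binary search over the breakpoints finds this share. A source has at most $2m$ commodities, so a piece costs $\tilde O(m)$ operations.

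Let $\theta$ be the largest power of two with $\theta\le1$ and $\theta y(\hat g)\le2$, or the remaining weight of the source if that is smaller. Every piece except the last of its source raises some load by more than $1$. Since $y(g)\le B$, a routing step has at most $\sigma+mB$ pieces.

(b) Take $X=X^1$ and one piece of weight $1$ per source. We reduce (9) to one circulation problem with small integers.

*The circulation.* Discard the nodes not reachable from $v$. Give link $a$ capacity $2\bar c_a$ and unit cost $q_a/\bar c_a$. For each commodity $i$ of $v$ and each $j\in\{1,\dots,R\}$, add a return arc from $t_i$ to $v$ with capacity $d_i(\lambda_j-\lambda_{j-1})$ and unit cost $-M^{R-j}/d_i$.

A flow $\hat g\in X_v$ gives a circulation of cost $w_v(\hat g)+q\cdot y(\hat g)-w_v(0)$, by filling the return arcs in order. Conversely, delete the return arcs from a circulation and cancel cycles, which takes $\tilde O(m)$ operations [23]. This gives a flow in $X_v$ for which that expression is at most the cost of the circulation.

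Let $C_a$ be the reduced cost of arc $a$ under the potentials $\mathrm{dist}$. Only return arcs can have $C_a<0$. The *deviation* $\mathrm{dev}_a$ of a circulation is its flow on $a$ if $C_a\ge0$, and its unused capacity on $a$ otherwise. Let $D_v^0(q)$ be the minimum over $X^0_v$ described in (a). Then

$$w_v(0)+\text{cost}=D_v^0(q)+\sum_a|C_a|\,\mathrm{dev}_a .$$

So the least possible value of the sum is $\Delta=D_v(q)-D^0_v(q)$.

*Bounding $\Delta$.* Put $F=w_v(f_v)+q\cdot y(f_v)$. Mixing $f_v$ with a $1/W$ fraction of the minimizer over $X_v^0$ gives loads at most $2$. Hence $D_v(q)\le F-(F-D_v^0(q))/W$. By (8), $D_v(q)\ge D_v(\ell)-2\|z\|$. With Lemma 4 we obtain

$$\Delta\le F-D^0_v(q)\le W(F-D_v(q))\le W(\Gamma+3\|z\|+\|u\|)\le2W^2\beta E.$$

Thus $\Delta\le\Delta^*:=16mW^2\beta\mu$.

*Rounding.* All capacities are multiples of $\omega_0=\lambda_1\delta/8$, and they total at most $3W$. Let $\xi_0=\xi/(3W)$, and let $\Lambda$ be the least multiple of $\xi_0$ exceeding $\Delta^*/\omega_0$. Round each $C_a$ toward zero to a multiple of $\xi_0$, and clip it to $[-\Lambda,\Lambda]$. Call the result $C'_a$.

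In units of $\omega_0$ and $\xi_0$, the data are now $O(L)$-bit integers. Compute an integral optimum for $C'$. It has $\sum_a|C'_a|\,\mathrm{dev}_a\le\Delta$, so its deviation is zero wherever $|C'_a|=\Lambda$. On the other arcs, $|C_a|\le|C'_a|+\xi_0$. Therefore $\sum_a|C_a|\,\mathrm{dev}_a\le\Delta+\xi$, which gives (9).

*Size.* For one commodity, the rewards $M^{R-j}/d_i$ form a geometric sequence of ratio at least $2$. Among those above $4\Lambda$, at most one escapes clipping. Only $O(L)$ lie in $[\xi_0,4\Lambda]$, and those below $\xi_0$ give at most two values of $C'$. So the return arcs of the commodity fall into $O(L)$ ranges of $j$ with equal $C'$. We find the ranges by binary search and merge each into one arc. This leaves $O(mL)$ arcs. ∎

### B. Distributed Algorithm

We now consider tunnel routing, with $X=X^0$. Each link and each commodity is an agent. In a synchronous round, a commodity exchanges one number with each link on its tunnels. Besides its own data, an agent knows only $m,K,U,\Pi,\varepsilon,\delta$.

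Link $a$ stores $x_a$ and $\ell_a$, and each commodity stores its own flows. All agents know the schedule of $\mu$. Every line of Fig. 1 except the routing step is therefore local.

For a tunnel $P$ of commodity $i$, define

$$V_P(q)=\min_{0\le\lambda\le\lambda_R}\Big[h(\lambda)+\lambda d_i\sum_{a\in P}q_a/\bar c_a\Big],$$

and let $\lambda_P(q)$ be the smallest minimizer. As $q$ grows, $V_P$ does not decrease and $\lambda_P$ does not increase. Moreover $D_i(q)=\min_PV_P(q)$, so commodity $i$ learns $D_i(\ell)$ in one round.

Let $\kappa$ and $\omega$ be the largest powers of two with $\kappa\le\gamma/(4\beta(B+2))$ and $\omega\le1/(\Pi W)$. Put $\xi_1=\omega\xi\le\xi/K$. The *offsets* are $0$ and $\pm\xi_1(1+\kappa)^j$ for $0\le j\le J$, where $J$ is least with $\xi_1(1+\kappa)^J\ge24mW\beta\mu$. Let $S=1+B\log_2(1/\omega)$. Fig. 2 gives the routing step.

> **PAR_ROUTE**
> 1. $g=0$, and $\theta_P=0$ for all tunnels $P$
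> 2. **for** each offset $o$ in increasing order, **repeat** $S$ times
> 3. &emsp; the links announce the current price $q$
> 4. &emsp; in parallel, each commodity $i$ with total weight below $1$ does the following:
> 5. &emsp;&emsp; call its tunnel $P$ *eligible* if $V_P(q)\le D_i(\ell)+o$
> 6. &emsp;&emsp; raise each eligible $\theta_P$ by $\theta_P/B+\omega$, truncating the increments when its total weight reaches $1$
> 7. &emsp;&emsp; for an increment $\theta$ of $\theta_P$, add $\theta\lambda_P(q)d_i$ units on $P$ to $g$

Fig. 2. The parallel routing step. A commodity is *finished* when its total weight is $1$.

**Lemma 5.** *PAR_ROUTE is valid.*

*Proof:* We show in turn that the loads stay bounded, that every commodity finishes, and that (5) holds.

*Loads.* Since $\lambda_P$ never increases, the increment $\theta_P/B$ adds at most a $1/B$ fraction of the flow already on $P$. The increments $\omega$ together add load at most $\Pi\omega W\le1$. So a step that begins with $y(g)\le B$ raises each load by at most $2$.

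Assume that every step so far began with $y(g)\le B$, and consider the current values. Let $o_i$ be the latest offset at which commodity $i$ took part, and let $\Delta_i=D_i(q)-D_i(\ell)$. We claim that

$$o_i\le\Delta_i+\kappa|o_i|+\xi_1.\tag{10}$$

If $o_i$ is the first offset, then (8) gives $\Delta_i\ge-W\beta E\ge o_i$.

Otherwise, $i$ was unfinished after the preceding offset $o'$. A tunnel eligible in all $S$ steps of $o'$ would have reached weight $\omega(1+1/B)^{S-1}\ge1$. So each tunnel of $i$ became ineligible for $o'$, and by monotonicity $\Delta_i>o'$. Since $o_i-o'\le\kappa|o_i|+\xi_1$, the claim follows.

By (10), $o_i^+\le2\Delta_i^++2\xi_1$. Then (7) gives

$$\sum_io_i^+\le4\beta E+2\|u\|+2\xi.\tag{11}$$

Consider a piece $\theta\hat g$ of commodity $i$, added when the surcharge was $\hat u$. Eligibility gives

$$w_i(\hat g)+(p^++\hat u)\cdot y(\hat g)\le D_i(\ell)+o_i.\tag{12}$$

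Subtracting (8), we get

$$0\le\hat u\cdot y(\hat g)\le o_i+|z|\cdot y(\hat g).\tag{13}$$

Sum (13) with the weights, which total at most $1$ per commodity. Lemma 3 and (11) yield

$$6\|u\|-6m\xi\le4\beta E+2\|u\|+2\xi+W\beta E.$$

Hence $\|u\|\le W\beta E$, and (6) gives $y(g)\le B$. By induction, both bounds hold throughout.

*Termination.* By (7), $\Delta_i\le3W\beta E\le24mW\beta\mu$. A commodity unfinished after the last offset would have $\Delta_i$ larger than this. So every commodity finishes, and $g\in X$.

*Inequality (5).* Averaging (13) over the pieces of $i$ gives $-o_i\le|z|\cdot y(g_i)$. Thus $\sum_io_i^-\le B\beta E$. With (11) and the choice of $\kappa$,

$$\kappa\sum_i|o_i|\le\gamma E/2+\|u\|+\xi.$$

Now sum (12) with the weights, and apply convexity, Lemma 3 and (10):

$$w(g)+p^+\cdot y(g)+6\|u\|-6m\xi\le D(q)+\gamma E/2+\|u\|+2\xi.$$

Since $8m\xi\le\gamma E/4$, this implies (5). ∎

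**Theorem 3.** *Under tunnel routing, a deterministic distributed algorithm computes a $(\delta,\varepsilon)$-fair flow in $\tilde O((\varepsilon\delta)^{-3})$ rounds. The arithmetic work in each round is nearly linear in $m$ plus the total length of the tunnels.*

*Proof:* A routing step takes $O(JS)$ rounds, where $J=O(L/\kappa)=\tilde O((\varepsilon\delta)^{-1})$ and $S=O(L^2)$. Apply Theorem 1 and Lemma 5. ∎

**Precision.** All three implementations can use exact arithmetic on numbers of $(L/(\varepsilon\delta))^{O(1)}$ bits. Apart from quotients that are only compared or rounded, every number is a dyadic rational.

Each $g$ is built from breakpoints, integral circulations and piece weights of $L^{O(1)}$ bits, regardless of the bit length of the prices. So $f$ and $x$ gain only $\log_2(1/\tau)$ bits per iteration. The vector $z$ is $\mu$ times a polynomial in $x$ of degree below $\beta$, and $\ell$ is a running average. Counting bit operations therefore changes only the powers of $1/\varepsilon$, $1/\delta$ and $L$.

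## V. LIMITS ON STRONGER GUARANTEES

Call the following problem *precise two-commodity flow*. Two demands are given in a directed network, with polynomially bounded integer demands and capacities. Either both can be routed, or every feasible flow falls short of them by at least a given inverse polynomial amount. The task is to decide which case holds.

Ding, Kyng and Zhang [24] reduce polynomially bounded LPs with integer coefficients to two-commodity flow with prescribed demands. The reduction takes nearly linear time, preserves feasibility, and loses only a polynomial factor in the error. So an almost-linear algorithm for precise two-commodity flow would decide such LPs to inverse polynomial accuracy in almost-linear time.

Given a demand of size $Z$ from $s$ to $t$, its *$k$-fold split* adds a new source joined to $s$, and $k$ new sinks joined from $t$. All new links have capacity $Z$. The demand is replaced by $k$ commodities from the new source, one for each new sink, with weights $8^{k-1},\dots,8,1$.

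**Lemma 6.** *Suppose that a set of demands can be routed simultaneously, and split each of them $k$-fold. Then every flow that is $\frac14$-fair for the true capacities delivers at least a $1-4^{-k}$ fraction of each demand.*

*Proof:* Let $\rho_1,\dots,\rho_k$ be the rates of the commodities of one demand. If the share of commodity $j+1$ is at most $5/4$ times that of commodity $j$, then $\rho_{j+1}\le\rho_j/4$. Otherwise, transfer all the flow of $j+1$ to $j$. This is feasible and harms only $j+1$, so (F1) again forces $\rho_{j+1}\le\rho_j/4$. Hence $\rho_k\le4^{1-k}Z$.

Since all demands can be routed in full, some feasible flow adds the undelivered part of $Z$ to commodity $k$ and keeps every other rate. By (F1), that part is at most $\rho_k/4$. ∎

**Theorem 4.** *Let all data be polynomially bounded.*

*(a) Precise two-commodity flow reduces in nearly linear time to finding a $\frac14$-fair flow for the true capacities, under free routing with two sources.*

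*(b) It also reduces in nearly linear time to finding a feasible flow that gives every commodity at least $0.6$ of its global max-min fair rate, under free routing with four commodities.*

*(c) In the model of Section IV-B, a deterministic algorithm that finds a $\frac14$-fair flow for the true capacities needs $\Omega(m/\log m)$ rounds in the worst case.*

*Proof:* (a) Apply Lemma 6 with $k=O(\log m)$ large enough that $4^{-k}$ times the total demand is below the given gap. The weights remain polynomial, and the amount delivered decides the instance.

(b) Scale the instance so that its demands $Z_1,Z_2$ either can be routed or are missed by at least $2$ in total. For $i=1,2$, add a new source joined to $s_i$ by a link of capacity $Z_i$. Give it a commodity to $t_i$ of weight $100Z_i$.

Add new nodes $v_1,v_2,v_3$ and unit links $v_1v_2$, $v_2v_3$, $s_iv_1$ and $v_2t_i$. Commodity 3 goes from $v_1$ to $v_3$ and has weight $10$. Commodity 4 goes from $v_2$ to $v_3$ and has weight $1$. Each of these two has a unique simple path.

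If the demands can be routed, the global rates are $(Z_1,Z_2,10/11,1/11)$.

If they cannot, the link $v_1v_2$ supplies at most one of the missing units. So some $i\in\{1,2\}$ has share below $1/100$ in the global optimum. Commodity 3 then has share at most $1/100$, since otherwise $i$ could take capacity on $v_1v_2$ from it. Its rate is thus at most $1/10$, and commodity 4 has rate at least $9/10$.

The flow in (b) therefore gives more than $1/2$ to commodity 3 in the first case, and to commodity 4 in the second. The two share a unit link, so the flow decides the instance.

(c) Take unit links $a_0,\dots,a_{2n-1}$ and unit demands $1,\dots,2n-1$. Demand $j$ has a left route through $a_{j-1}$ and a right route through $a_j$. All other links are private to one demand. Instance A forbids the left route of the first demand, and instance B forbids the right route of the last. Both instances can be routed in full.

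Split every demand $k$-fold, with $k=O(\log n)$ and $n4^{-k}\le1/4$. Then $m=O(n\log n)$.

In A, Lemma 6 shows that the first $n-1$ demands leave less than $1/4$ of the total capacity of $a_1,\dots,a_{n-1}$. Demand $n$ receives at least $3/4$, so it sends more than $1/2$ on its right route. By symmetry, in B it sends more than $1/2$ on its left route. Its agents must therefore give different outputs in the two instances. The instances have the same global parameters and differ only at distance $\Omega(n)$ from these agents. ∎

## VI. CONCLUDING REMARKS

With a small tolerance and a small capacity margin, global weighted max-min fairness needs no LP solver. For polynomially bounded data and fixed accuracy, it takes almost-linear time per source, and polylogarithmically many rounds over listed tunnels. The margin cannot be removed from the round bound. It can be removed from the time bound only by a comparable advance in linear programming.

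Our results are worst-case bounds with large logarithmic factors, and we have not tested the algorithms experimentally. It remains open whether the dependence on $\varepsilon$ and $\delta$ can be reduced, and whether the round bound extends to free routing.
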